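\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection.\Alph{subsection}}

\theoremstyle{definition}
\newtheorem{defin}{Definition}[section]
\newtheorem{thm}[defin]{Theorem}
\newtheorem{prop}[defin]{Proposition}
\newtheorem{lemma}[defin]{Lemma}
\newtheorem{cor}[defin]{Corollary}
\newtheorem{rem}[defin]{Remark}

\newcommand{\hil}{\mathcal H}
\newcommand{\A}{\mathcal A}
\newcommand{\Bp}{\mathcal B(\mathcal H)_{\gneq 0}}
\newcommand{\bR}{\mathbb R}
\newcommand{\bN}{\mathbb N}
\newcommand{\ep}{\varepsilon}
\newcommand{\tpsi}{\tilde\psi^*}
\newcommand{\fa}{_{\mathrm{fa}}}
\newcommand{\ofa}{_{\overline{\mathrm{fa}}}}
\newcommand{\f}{_{\mathrm f}}
\newcommand{\scli}{\underline{\mathrm{sc}}}
\newcommand{\scls}{\overline{\mathrm{sc}}}
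\newcommand{\scl}{\mathrm{sc}}
\newcommand{\ii}{{\underline i}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\renewcommand{\rho}{\varrho}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ran}{ran}

\title{A direct proof of the strong converse exponent\\
of discriminating infinite-dimensional quantum states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The strong converse exponent of i.i.d.\ discrimination between two density
operators on a separable Hilbert space is the Hoeffding anti-divergence, a
Legendre transform of the sandwiched R\'enyi divergences of orders
$\alpha\in[1,+\infty]$. Mosonyi proved this by reduction to the
finite-dimensional theorem of Mosonyi and Ogawa. We give a short,
self-contained proof that is the same in every dimension and uses no pinching,
no large deviation theorem, and no previously known case of the result. The
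tests come from Ke Li's Gram--Schmidt construction, applied to an arbitrary
orthonormal family in place of the eigenvectors of the null hypothesis.

The proof works for any two non-zero bounded positive semi-definite operators,
trace-class or not, and so removes the approximability assumption from
Mosonyi's theorem. It also shows that this assumption always holds, answering a
question from his paper, and recovers the equality of the sandwiched and the
regularized measured R\'enyi divergences for trace-class operators and
$\alpha>1$.
\end{abstract}

\section{Introduction}

Suppose that $n$ copies of a quantum system with Hilbert space $\hil$ are all in
the state $\rho$ (\emph{null hypothesis}), or all in the state $\sigma$
(\emph{alternative hypothesis}). A decision rule is given by a \emph{test},
i.e., an operator $0\le T\le I$ on $\hil^{\otimes n}$ that represents the
decision for $\rho$. Its \emph{type I success probability} and \emph{type II
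error probability} are
\begin{align}\label{errors}
\gamma_n(T):=\Tr T^{1/2}\rho^{\otimes n}T^{1/2},\qquad
\beta_n(T):=\Tr T^{1/2}\sigma^{\otimes n}T^{1/2}.
\end{align}
The \emph{strong converse exponent} is the smallest exponential rate of decay of
$\gamma_n$ that is compatible with $\beta_n$ decaying at a prescribed rate $r$.
The expressions in \eqref{errors} are well-defined in $[0,+\infty]$ for all
bounded positive semi-definite (PSD) operators $\rho,\sigma$, and following
\cite{M} we study the problem in this generality.

In finite dimension, Mosonyi and Ogawa \cite{MO}, building on
\cite{ON,N,Hayashi}, identified the exponent with the Hoeffding anti-divergence,
which is derived from the sandwiched R\'enyi divergences $D_\alpha^*$, $\alpha>1$
\cite{MDSFT,WWY}. The optimality part, saying that no tests do better, has short
proofs; see \cite{N,MO,CG}. The difficulty lies in achievability, which was
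obtained in \cite{MO} from asymptotic pinching and the G\"artner--Ellis theorem.
Perry, Vrana and Werner \cite{PVW} derived the finite-dimensional result again
from their characterization of asymptotic relative submajorization.

Mosonyi \cite[Theorem IV.5]{M} extended the result to trace-class operators on a
separable Hilbert space. His theorem also covers bounded PSD operators, provided
that $D^*_\alpha$ is finite for some $\alpha>1$, and that for every $\alpha>1$ it
is the supremum of its values on finite-dimensional compressions. The proof
applies the finite-dimensional theorem to the compressions and passes to the limit
by a minimax argument. Later extensions also proceed by reduction. Hiai and
Mosonyi \cite{HM} treated injective von Neumann algebras through their
finite-dimensional subalgebras. Junge and LaRacuente \cite{JL} treated states with
$\rho\le\lambda\sigma$ on any von Neumann algebra, using Haagerup's reduction, a
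discretization of the spectrum, and pinching to reach the commutative case.

In this paper we prove the theorem of \cite{M} directly, for all non-zero bounded
PSD operators on a separable Hilbert space and all $r\in\bR$
(Theorem \ref{thm:sc}). There are three steps.
\begin{enumerate}
\item From any finite orthonormal family and any list of thresholds we build a
finite-rank projective test, with explicit bounds on both quantities in
\eqref{errors} (Lemma \ref{lemma:test}).
\item Applying this to product vectors, we express $D_\alpha^*$ through the best
constant in the inequality $\gamma_n(T)\le C^n\beta_n(T)^{(\alpha-1)/\alpha}$
(Proposition \ref{prop:var}).
\item The achievable pairs of rates have a convex closure, and the second step
gives its supporting lines. This is the theorem.
\end{enumerate}
Beyond basic operator theory, the proof needs only the scalar H\"older and Jensen
inequalities, and the separation of a point from a closed convex set in the plane.
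In particular, the finite-dimensional and the classical theorems are consequences
of the argument and not inputs to it.

The construction in the first step is due to Ke Li \cite{Li}, who used it for the
second-order asymptotics in Stein's lemma; see \cite{DPR,PW} for its formulation
in terms of the relative modular operator. There the orthonormal family is an
eigenbasis of $\rho$, and the thresholds are proportional to the eigenvalues. Our
main observation is that both can be chosen freely, and that optimizing over them
produces the sandwiched divergences. This optimization is an elementary form of
the Araki--Masuda expression for $D_\alpha^*$ used by Berta, Scholz and Tomamichel
\cite{BST}. The second step discards a factor linear in $n$ by the familiar tensor
power trick. George, Berta and Tomamichel \cite{GBT} recently used the same device
for a strong converse exponent of finite-dimensional state redistribution, where
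the factor comes from comparing real and complex interpolation norms. The third
step is standard time-sharing.

Section \ref{sec:prelim} fixes the notation. In Sections
\ref{sec:def}--\ref{sec:var} we define the divergences and carry out the first two
steps. Sections \ref{sec:fa}--\ref{sec:H} contain consequences for
finite-dimensional approximations, measured R\'enyi divergences, and the variants
of the Hoeffding anti-divergence. The main theorem is proved in Section
\ref{sec:sc}, and its proof can be read right after Section \ref{sec:var}.

\section{Preliminaries}\label{sec:prelim}

All Hilbert spaces are separable, and $\Bp$ stands for the non-zero bounded PSD
operators on $\hil$. Negative powers of a PSD operator are taken on its support.
We use the conventions $0^0:=1$ and $x/0:=+\infty$ for $x>0$. By the polar
decomposition, $X^*X$ and $XX^*$ are unitarily equivalent on their supports for
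every bounded $X$. Hence they have the same non-zero eigenvalues, and
$\Tr(X^*X)^p=\Tr(XX^*)^p$ for $p>0$. In particular,
$\Tr T^{1/2}\rho T^{1/2}=\Tr\rho^{1/2}T\rho^{1/2}$ is monotone in $T$. It equals
$\Tr\rho T$ when $T$ has finite rank.

We record two standard facts.

\begin{lemma}
Let $A$ be a bounded PSD operator and $p\ge1$. Then
\begin{align}
\inner{h}{Ah}^p&\le\inner{h}{A^ph},\qquad\norm h\le1,\label{Jensen}\\
\Tr A^p&=\sup_{(\xi_i)}\sum_i\inner{\xi_i}{A\xi_i}^p,\label{trace}
\end{align}
where the supremum is over finite orthonormal families.
\end{lemma}
\begin{proof}
Jensen's inequality for the spectral measure of $A$ in the vector $h$ gives
\eqref{Jensen}, and hence ``$\ge$'' in \eqref{trace}. If $A$ is compact then its
eigenvectors give ``$\le$''. Otherwise $\mathbf 1_{[\delta,+\infty)}(A)$ has
infinite rank for some $\delta>0$, and the supremum is $+\infty$.
\end{proof}

\section{The sandwiched R\'enyi divergences in infinite dimension}

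From now on $\rho,\sigma\in\Bp$. The parameters $\alpha\in(1,+\infty)$ and
$u\in(0,1)$ are always related by
\[
u=\frac{\alpha-1}{\alpha},\qquad\alpha=\frac1{1-u}.
\]

\subsection{Definition and basic properties}\label{sec:def}

\begin{defin}\label{def:Q}
If $\ran\rho^{1/2}\subseteq\ran\sigma^{u/2}$ then $Y:=\sigma^{-u/2}\rho^{1/2}$ is
bounded by the closed graph theorem, and we set
\[
Q_\alpha^*(\rho\|\sigma):=\Tr(YY^*)^\alpha=\Tr(Y^*Y)^\alpha.
\]
Otherwise we set $Q_\alpha^*(\rho\|\sigma):=+\infty$. The \emph{sandwiched R\'enyi
divergence} is $D_\alpha^*:=\frac1{\alpha-1}\log Q_\alpha^*$. We also write
\[
\tpsi(u)=\tpsi(\rho\|\sigma|u):=
\begin{cases}
\log\Tr\rho,&u=0,\\
(1-u)\log Q^*_\alpha(\rho\|\sigma),&u\in(0,1),\\
\log\inf\{\lambda>0:\rho\le\lambda\sigma\},&u=1.
\end{cases}
\]
The two versions of the \emph{Hoeffding anti-divergence} with parameter $r\in\bR$
are
\begin{align}\label{H def}
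H_r^*(\rho\|\sigma):=\sup_{u\in(0,1)}\{ur-\tpsi(u)\},\qquad
\hat H_r^*(\rho\|\sigma):=\sup_{u\in[0,1]}\{ur-\tpsi(u)\}.
\end{align}
\end{defin}

\begin{rem}
These are the quantities of \cite{M}. There $Q_\alpha^*:=\Tr R^\alpha$ if
$\rho=\sigma^{u/2}R\sigma^{u/2}$ for a (necessarily unique) bounded PSD operator
$R$ on the support of $\sigma$, and $Q^*_\alpha:=+\infty$ otherwise. If the range
inclusion holds then $R=YY^*$ is such an operator. Conversely, if $R$ exists then
$\rho\le\norm R\sigma^u$, and the inclusion follows from Douglas' theorem
\cite{Douglas} that $AA^*\le\lambda BB^*$ implies $\ran A\subseteq\ran B$ for
bounded $A,B$.
\end{rem}

The next lemma lets us treat finite and infinite values of $Q_\alpha^*$ together.

\begin{lemma}\label{lemma:Q}
With the inner supremum taken over finite orthonormal families,
\[
Q_\alpha^*(\rho\|\sigma)=\sup_{\ep>0}\,\sup_{(\xi_i)}\,
\sum_i\inner{\rho^{1/2}\xi_i}{(\sigma+\ep I)^{-u}\rho^{1/2}\xi_i}^\alpha.
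\]
\end{lemma}
\begin{proof}
By monotone convergence, $\inner\phi{(\sigma+\ep I)^{-u}\phi}$ increases as
$\ep\searrow0$ to $\norm{\sigma^{-u/2}\phi}^2$ if $\phi\in\ran\sigma^{u/2}$, and to
$+\infty$ otherwise. If the range inclusion in Definition \ref{def:Q} fails, a
single vector therefore makes the right-hand side infinite. If it holds, the claim
is \eqref{trace} for $A=Y^*Y$.
\end{proof}

\subsection{A variational formula}\label{sec:var}

The following is Li's construction \cite{Li}, with the vectors and the thresholds
left free.

\begin{lemma}\label{lemma:test}
Let $\xi_1,\dots,\xi_m$ be orthonormal and $c_1,\dots,c_m\ge0$. Put
$\phi_i:=\rho^{1/2}\xi_i$ and $E_i:=\mathbf 1_{[0,c_i]}(\sigma)$. The projection
$T$ onto the span of the vectors $v_i:=E_i\phi_i$ satisfies
\[
\Tr\sigma T\le\sum_ic_i,\qquad\Tr\rho T\ge\sum_i\inner{\phi_i}{E_i\phi_i}.
\]
\end{lemma}
\begin{proof}
Relabel so that $c_1\le\dots\le c_m$, and apply the Gram--Schmidt procedure to
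$v_1,\dots,v_m$. If the $i$-th step produces a unit vector $g_i$, then
$g_i\in\operatorname{span}\{v_1,\dots,v_i\}\subseteq\ran E_i$, so that
$\inner{g_i}{\sigma g_i}\le c_i$. Summing gives the first inequality. Next,
\[
\norm{v_i}^2=\inner{v_i}{\phi_i}=\inner{v_i}{T\phi_i}\le\norm{v_i}\,\norm{T\phi_i}.
\]
Hence $\sum_i\inner{\phi_i}{E_i\phi_i}=\sum_i\norm{v_i}^2
\le\sum_i\norm{T\rho^{1/2}\xi_i}^2\le\Tr\rho T$.
\end{proof}

\begin{prop}\label{prop:var}
For all $\rho,\sigma\in\Bp$ and $u\in[0,1]$,
\begin{align}\label{var}
\tpsi(\rho\|\sigma|u)=\sup_{n,T}\frac1n\log\frac{\gamma_n(T)}{\beta_n(T)^u},
\end{align}
where the supremum is over $n\in\bN$ and finite-rank tests $T$ on
$\hil^{\otimes n}$ with $\gamma_n(T)>0$. Moreover, if $\tpsi(u)<+\infty$ then every
test $T$ on $\hil^{\otimes n}$ with $\beta_n(T)<+\infty$, of any rank, satisfies
\begin{align}\label{bound}
\gamma_n(T)\le e^{n\tpsi(u)}\beta_n(T)^u.
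\end{align}
\end{prop}
\begin{proof}
Denote the supremum in \eqref{var} by $w(u)$. For $u=0$, we have
$\gamma_n(T)\le(\Tr\rho)^n$, while finite-rank projections on one copy give
$\Tr\rho\le e^{w(0)}$. For $u=1$, the inequality $\rho\le\lambda\sigma$ implies
$\gamma_n(T)\le\lambda^n\beta_n(T)$, while rank-one projections on one copy give
$\rho\le e^{w(1)}\sigma$ if $w(1)<+\infty$. This proves \eqref{var} at the
endpoints. Let now $u\in(0,1)$.

\smallskip
\emph{Proof of $w(u)\le\tpsi(u)$.} We may assume that
$Q:=Q_\alpha^*(\rho\|\sigma)<+\infty$. Then $\rho=\sigma^{u/2}R\sigma^{u/2}$ with
$R:=YY^*$ and $\Tr R^\alpha=Q$. For a finite-rank test $T$ on $\hil$, the operators
$\sigma^{u/2}T\sigma^{u/2}$ and $T^{1/2}\sigma^uT^{1/2}$ have the same non-zero
eigenvalues $\lambda_j$. Let $(f_j)$ and $(g_j)$ be corresponding orthonormal
eigenvectors of the first and the second, respectively. By \eqref{Jensen},
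\[
\sum_j\lambda_j^{1/u}=\sum_j\inner{T^{1/2}g_j}{\sigma^uT^{1/2}g_j}^{1/u}
\le\sum_j\inner{T^{1/2}g_j}{\sigma T^{1/2}g_j}\le\Tr\sigma T.
\]
H\"older's inequality and \eqref{trace} then give
\[
\Tr\rho T=\sum_j\lambda_j\inner{f_j}{Rf_j}
\le\Big(\sum_j\lambda_j^{1/u}\Big)^u\Big(\sum_j\inner{f_j}{Rf_j}^\alpha\Big)^{1-u}
\le(\Tr\sigma T)^u\,Q^{1-u}.
\]
The same computation with $\rho^{\otimes n}$, $\sigma^{\otimes n}$ and
$R^{\otimes n}$ yields $\gamma_n(T)\le\beta_n(T)^uQ^{n(1-u)}$.

\smallskip
\emph{Proof of $\tpsi(u)\le w(u)$.} We may assume that $w(u)<+\infty$. Fix $\ep>0$
and orthonormal vectors $\xi_1,\dots,\xi_m$ with $\phi_i:=\rho^{1/2}\xi_i\ne0$, and
let
\[
S:=\sigma+\ep I,\qquad x_i:=\inner{\phi_i}{S^{-u}\phi_i}>0,\qquad
q:=\sum_ix_i^\alpha,\qquad a_i:=x_i^\alpha/q.
\]
By Lemma \ref{lemma:Q}, it suffices to show that $q^{1-u}\le e^{w(u)}$. Note that
$\sum_ia_i=1$, and that $\sum_ia_i^ux_i=q^{1-u}$ because $\alpha u+1=\alpha$.

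For $\ii\in\{1,\dots,m\}^n$, write $a_\ii:=a_{i_1}\cdots a_{i_n}$, and let
$\xi_\ii$ and $\phi_\ii$ be the corresponding tensor products. For an integer $k$,
apply Lemma \ref{lemma:test} to the pair $\rho^{\otimes n},S^{\otimes n}$, the
vectors $\xi_\ii$, and the thresholds $e^{-k}a_\ii$. The resulting test $T_k$ has
$\beta_n(T_k)\le\Tr S^{\otimes n}T_k\le e^{-k}$. Thus, with
$E_{\ii,k}:=\mathbf 1_{[0,e^{-k}a_\ii]}(S^{\otimes n})$, the lemma and the
definition of $w(u)$ give
\begin{align}\label{tail}
\sum_\ii\inner{\phi_\ii}{E_{\ii,k}\phi_\ii}\le\gamma_n(T_k)\le e^{nw(u)-uk}.
\end{align}

Choose $K\in\bN$ such that $|\log(a_i/t)|\le K$ for all $i$ and all
$t\in[\ep,\norm S]$. Every $s$ in the spectrum of $S^{\otimes n}$ lies in
$[\ep^n,\norm S^n]$, so the integer $k=\lfloor\log(a_\ii/s)\rfloor$ satisfies
$|k|\le nK$. It also satisfies $s\le e^{-k}a_\ii$ and $(a_\ii/s)^u\le e^{u(k+1)}$.
By the functional calculus,
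\[
a_\ii^u\,(S^{\otimes n})^{-u}\le\sum_{|k|\le nK}e^{u(k+1)}E_{\ii,k}.
\]
Evaluating in $\phi_\ii$, summing over $\ii$, and using \eqref{tail}, we obtain
\[
q^{n(1-u)}=\sum_\ii a_\ii^u\inner{\phi_\ii}{(S^{\otimes n})^{-u}\phi_\ii}
\le(2nK+1)\,e^{u}\,e^{nw(u)}.
\]
Taking $n$-th roots and letting $n\to+\infty$ completes the proof of \eqref{var}.

\smallskip
Finally, \eqref{var} contains \eqref{bound} for finite-rank tests. For a general
$T$, take finite-rank projections $P_j\nearrow I$ on $\hil^{\otimes n}$, and apply
it to $T^{(j)}:=T^{1/2}P_jT^{1/2}\le T$. Then $\beta_n(T^{(j)})\le\beta_n(T)$, and
$\gamma_n(T^{(j)})=\Tr P_jT^{1/2}\rho^{\otimes n}T^{1/2}P_j\nearrow\gamma_n(T)$.
\end{proof}

\begin{rem}
The proof of $w\le\tpsi$ is the usual H\"older argument; compare \cite{FL,M}. For
density operators, \eqref{var} is a form of the known fact that two-outcome
measurements attain $D_\alpha^*$ asymptotically \cite{MO,HM}. What matters here is
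that Lemma \ref{lemma:test} gives it directly, and for all $\rho,\sigma\in\Bp$.
\end{rem}

\subsection{Finite-dimensional approximations}\label{sec:fa}

As in \cite{M}, for $u\in[0,1]$ let
\[
\tpsi(\rho\|\sigma|u)\fa:=\sup_P\tpsi(P\rho P\|P\sigma P|u),\qquad
\tpsi(\rho\|\sigma|u)\ofa:=\sup_{m\in\bN}\frac1m
\tpsi(\rho^{\otimes m}\|\sigma^{\otimes m}|u)\fa,
\]
where $P$ runs over the finite-rank projections with $P\rho P\ne0\ne P\sigma P$.
Similarly, let $Q_\alpha^*(\rho\|\sigma)\fa:=\sup_PQ_\alpha^*(P\rho P\|P\sigma P)$.
The following answers the first question in the Conclusion of \cite{M}.

\begin{cor}\label{cor:fa}
For all $\rho,\sigma\in\Bp$ and $u\in[0,1]$,
\[
\tpsi(\rho\|\sigma|u)\fa=\tpsi(\rho\|\sigma|u)\ofa=\tpsi(\rho\|\sigma|u).
\]
In particular, $Q_\alpha^*(\rho\|\sigma)\fa=Q_\alpha^*(\rho\|\sigma)$ for every
$\alpha>1$.
\end{cor}
\begin{proof}
A test $T$ gives the same values in \eqref{errors} for the pair $P\rho P,P\sigma P$
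as the test $P^{\otimes n}TP^{\otimes n}$ does for $\rho,\sigma$. By \eqref{var},
$\tpsi(\rho\|\sigma|u)\fa\le\tpsi(u)$. For a fixed finite-rank $T$, these values
converge to $\gamma_n(T)$ and $\beta_n(T)$ along any sequence of finite-rank
projections $P\nearrow I$, so \eqref{var} gives the opposite inequality too.
Lastly, \eqref{var} shows that
$\frac1m\tpsi(\rho^{\otimes m}\|\sigma^{\otimes m}|u)\le\tpsi(u)$, with equality for
$m=1$.
\end{proof}

\subsection{Regularized measured R\'enyi divergence}\label{sec:meas}

Let $\rho,\sigma$ be trace-class. A measurement on $\hil^{\otimes n}$, i.e., a
family $M=(M_j)_{j=1}^l$ of PSD operators summing to $I$, yields the numbers
$p_j:=\Tr\rho^{\otimes n}M_j$ and $q_j:=\Tr\sigma^{\otimes n}M_j$. We view $p$ and
$q$ as diagonal operators on $\mathbb C^l$, so that $D_\alpha^*(p\|q)$ is their
classical R\'enyi divergence. The \emph{regularized measured R\'enyi divergence} is
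$\overline D_\alpha^{\mathrm{meas}}(\rho\|\sigma):=\sup_{n,M}\frac1nD_\alpha^*(p\|q)$.
We recover the other main result of \cite{M}.

\begin{cor}
For trace-class $\rho,\sigma\in\Bp$ and $\alpha>1$, we have
$\overline D_\alpha^{\mathrm{meas}}(\rho\|\sigma)=D_\alpha^*(\rho\|\sigma)$.
\end{cor}
\begin{proof}
Note that $\tpsi(u)=uD_\alpha^*(\rho\|\sigma)$. Given $M$, a test on
$(\mathbb C^l)^{\otimes k}$ with diagonal entries $t_{j_1\dots j_k}$ gives the same
values in \eqref{errors} for $p,q$ as the test
$\sum t_{j_1\dots j_k}M_{j_1}\otimes\dots\otimes M_{j_k}$ on $\hil^{\otimes nk}$ does
for $\rho,\sigma$. By \eqref{var} for $p,q$ and \eqref{bound} for $\rho,\sigma$, we
get $\tpsi(p\|q|u)\le n\tpsi(u)$, which proves ``$\le$''. Conversely, for $T$ as in
\eqref{var} and $M=(T,I-T)$, keeping only the first outcome gives
$Q_\alpha^*(p\|q)\ge(\gamma_n(T)/\beta_n(T)^u)^\alpha$. Hence ``$\ge$'' follows from
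\eqref{var}.
\end{proof}

\subsection{The Hoeffding anti-divergences}\label{sec:H}

Replacing $\tpsi$ in \eqref{H def} by its two approximations from Section
\ref{sec:fa} defines $H_r^*(\rho\|\sigma)\fa$, $H_r^*(\rho\|\sigma)\ofa$,
$\hat H_r^*(\rho\|\sigma)\fa$ and $\hat H_r^*(\rho\|\sigma)\ofa$. By Corollary
\ref{cor:fa} the subscripts make no difference, so it only remains to compare
$H^*_r$ with $\hat H^*_r$.

\begin{lemma}\label{lemma:H}
Let $\rho,\sigma\in\Bp$ and $r\in\bR$.

\noindent(i) If $D_\alpha^*(\rho\|\sigma)<+\infty$ for some $\alpha>1$ then
$H_r^*(\rho\|\sigma)=\hat H_r^*(\rho\|\sigma)$.

\noindent(ii) If $\rho$ is trace-class and $D_\alpha^*(\rho\|\sigma)=+\infty$ for all
$\alpha>1$ then $H_r^*(\rho\|\sigma)=-\infty$ and
$\hat H_r^*(\rho\|\sigma)=-\log\Tr\rho$.
\end{lemma}
\begin{proof}
By \eqref{var}, $\tpsi:[0,1]\to(-\infty,+\infty]$ is a supremum of convex functions,
and hence convex. In (i), the concave function $g(u):=ur-\tpsi(u)$ is finite at some
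$u_0\in(0,1)$. For $v\in\{0,1\}$ and $t\in(0,1)$,
\[
H_r^*(\rho\|\sigma)\ge g((1-t)v+tu_0)\ge(1-t)g(v)+tg(u_0),
\]
and we let $t\searrow0$. In (ii), $\tpsi$ is finite at $0$ and infinite on $(0,1)$,
so by convexity it is also infinite at $1$. Both values can now be read off from
\eqref{H def}.
\end{proof}

\section{The strong converse exponent}\label{sec:sc}

\begin{defin}
For $r\in\bR$, call a sequence of tests $T_n$ on $\hil^{\otimes n}$, $n\in\bN$,
\emph{$r$-admissible} if $\liminf_n-\frac1n\log\beta_n(T_n)\ge r$. The \emph{strong
converse exponents} $\scli_r(\rho\|\sigma)$, $\scls_r(\rho\|\sigma)$ and
$\scl_r(\rho\|\sigma)$ are the infima over $r$-admissible sequences of
\[
\liminf_{n\to+\infty}-\frac1n\log\gamma_n(T_n),\qquad
\limsup_{n\to+\infty}-\frac1n\log\gamma_n(T_n),\qquad
\lim_{n\to+\infty}-\frac1n\log\gamma_n(T_n),
\]
respectively, where in the last case the limit is required to exist. A subscript
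$\mathrm f$ indicates that all $T_n$ are required to have finite rank.
\end{defin}

\begin{thm}\label{thm:sc}
For all $\rho,\sigma\in\Bp$ and $r\in\bR$,
\[
\scli_r(\rho\|\sigma)=\scls_r(\rho\|\sigma)=\scl_r(\rho\|\sigma)
=\scli_r(\rho\|\sigma)\f=\scls_r(\rho\|\sigma)\f=\scl_r(\rho\|\sigma)\f
=\hat H_r^*(\rho\|\sigma).
\]
\end{thm}
\begin{proof}
Among the six exponents, $\scli_r(\rho\|\sigma)$ is the smallest and
$\scl_r(\rho\|\sigma)\f$ is the largest, so it is enough to bound these two.

\smallskip
\emph{Optimality.} Let $(T_n)$ be $r$-admissible, $r'<r$, and $u\in[0,1]$ with
$\tpsi(u)<+\infty$. By \eqref{bound}, $\gamma_n(T_n)\le e^{-n(ur'-\tpsi(u))}$ for all
large $n$. Hence $\scli_r(\rho\|\sigma)\ge\hat H_r^*(\rho\|\sigma)$.

\smallskip
\emph{Achievability.} Let $\A$ be the set of all $(x,y)\in\bR^2$ for which there are
$n\in\bN$ and a finite-rank test $T$ on $\hil^{\otimes n}$ with
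\[
\beta_n(T)\le e^{-nx},\qquad\gamma_n(T)\ge e^{-ny}.
\]
This set is non-empty, and \eqref{var} says that
\begin{align}\label{support}
\sup_{(x,y)\in\A}\{ux-y\}=\tpsi(u),\qquad u\in[0,1].
\end{align}
If two points of $\A$ are realized by tests $T$ on $n$ copies and $T'$ on $m$ copies,
then their midpoint is realized by $T^{\otimes m}\otimes(T')^{\otimes n}$ on $2nm$
copies. Thus the closure $\overline\A$ is convex. For $t\ge0$, the set $\A$ is stable
under adding $(-t,0)$, and also under adding $(t,t)$, since $T$ may be replaced by
$e^{-nt}T$.

Let $s$ be a real number with $s\ge\hat H_r^*(\rho\|\sigma)$. We claim that
$(r,s)\in\overline\A$. Otherwise there is $(a,b)\ne(0,0)$ such that
\[
ar-bs>\sup_{(x,y)\in\A}\{ax-by\}.
\]
As the supremum is finite, the two stability properties force $0\le a\le b$, and we
may normalize to $b=1$. Then \eqref{support} gives
$s<ar-\tpsi(a)\le\hat H_r^*(\rho\|\sigma)$, a contradiction.

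For any $\delta>0$ there is therefore a point $(x,y)\in\A$ with $x\ge r-\delta$ and
$y\le s+\delta$. Adding $(\delta,\delta)$ to it, we find $m\in\bN$ and a finite-rank
test $T$ with $\beta_m(T)\le e^{-mr}$ and $\gamma_m(T)\ge e^{-m(s+2\delta)}$. Fix a
rank-one projection $P$ with $\Tr\rho P>0$. For $n=km+l$ with $0\le l<m$, let
$T_n:=T^{\otimes k}\otimes P^{\otimes l}$. These tests have finite rank, the sequence
is $r$-admissible, and
\[
\lim_{n\to+\infty}-\frac1n\log\gamma_n(T_n)=-\frac1m\log\gamma_m(T)\le s+2\delta.
\]
Taking the infimum over $s$ and $\delta$ gives
$\scl_r(\rho\|\sigma)\f\le\hat H_r^*(\rho\|\sigma)$.
\end{proof}

The next statement contains both parts of \cite[Theorem IV.5]{M}. There the first
part assumes in addition that $Q_\alpha^*(\rho\|\sigma)\fa=Q_\alpha^*(\rho\|\sigma)$
for all $\alpha>1$, and the second that $\sigma$ is trace-class.

\begin{cor}\label{cor:sc}
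Let $\rho,\sigma\in\Bp$ and $r\in\bR$. If $D_\alpha^*(\rho\|\sigma)<+\infty$ for some
$\alpha>1$, then all six strong converse exponents are equal to
\[
H_r^*(\rho\|\sigma)=H_r^*(\rho\|\sigma)\ofa=H_r^*(\rho\|\sigma)\fa
=\hat H_r^*(\rho\|\sigma)=\hat H_r^*(\rho\|\sigma)\ofa=\hat H_r^*(\rho\|\sigma)\fa.
\]
If $\rho$ is trace-class and $D_\alpha^*(\rho\|\sigma)=+\infty$ for all $\alpha>1$,
then they are all equal to
\[
-\log\Tr\rho=\hat H_r^*(\rho\|\sigma)=\hat H_r^*(\rho\|\sigma)\ofa
=\hat H_r^*(\rho\|\sigma)\fa,
\]
whereas $H_r^*(\rho\|\sigma)=H_r^*(\rho\|\sigma)\ofa=H_r^*(\rho\|\sigma)\fa=-\infty$.
\end{cor}
\begin{proof}
Combine Theorem \ref{thm:sc} with Corollary \ref{cor:fa} and Lemma \ref{lemma:H}.
\end{proof}

\begin{rem}
For density operators $\tpsi(0)=0$, so the exponent is non-negative. By Corollary
\ref{cor:sc}, it is positive exactly when $r>\inf_{\alpha>1}D_\alpha^*(\rho\|\sigma)$.
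This infimum, when finite, is known to equal the Umegaki relative entropy
\cite{BST,Jencova}, which gives the positivity criterion in the form stated in
\cite{M}.
\end{rem}

\section{Conclusion}

The strong converse exponent equals $\hat H_r^*$ for every pair of non-zero bounded
PSD operators on a separable Hilbert space. In the achievability proof,
non-commutativity is dealt with by Lemma \ref{lemma:test}. Its bounds depend neither
on the dimension nor on the number of distinct eigenvalues of $\sigma$, which is why
no reduction to a simpler case is needed. The finite-dimensional approximability of
$D_\alpha^*$, on which the proof in \cite{M} rests, comes out as a consequence.

We have treated only operators on a Hilbert space, and the von Neumann algebra
results of \cite{HM,JL} are not covered. Since Li's original lemma extends to von
Neumann algebras \cite{PW}, it is natural to ask whether the present argument does so
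as well.

\end{document}
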